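\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{titlesec}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\titleformat{\section}{\large\bfseries}{\thesection}{0.7em}{}
\titleformat{\subsection}{\normalsize\bfseries}{\thesubsection}{0.7em}{}
\newcounter{statement}
\newcounter{appendixlemma}[section]
\renewcommand{\theappendixlemma}{\thesection.\arabic{appendixlemma}}
\newcommand{\statementheading}[3]{%
  \refstepcounter{statement}\label{#2}\textbf{#1 \thestatement#3.}}
\newcommand{\lemmaheading}[2]{%
  \refstepcounter{appendixlemma}\label{#1}\textbf{Lemma \theappendixlemma#2.}}
\title{\LARGE\bfseries Harmonic Interpolation: A Short Proof of the Omitted-Covariate Theorem for Judge-Aware Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
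\maketitle

\begin{abstract}
A judge-aware Bradley--Terry model multiplies the score difference between two candidates by the sensitivity of the judge who compares them. \citet{liu2026} describe what happens to this model when small effects, such as a preference for one display position, are left out. For finitely many candidates and judges, under smoothness and a positive definite information matrix, the population loss has exactly one global minimizer, whose displacement is linear in the omitted coefficients up to a quadratic error. The loss need not be convex, and most of their proof goes into excluding distant minimizers. We prove the same theorem, under the same assumptions, with that work replaced by one inequality. When scores are averaged arithmetically and sensitivities harmonically, every predictor stays between its two endpoint values, so the excess loss is at most the sum of its endpoint values. It then suffices to examine the loss on one small sphere. The argument also covers fitted models that retain judge-specific coefficients for integrable covariates.
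\end{abstract}

\section{Introduction}
\label{sec:intro}

Rankings of language models are often built from pairwise verdicts given by other language models. Judge-aware versions of the model of \citet{bradley1952} assign a score $s_i$ to each candidate and a sensitivity $\gamma_k>0$ to each judge, and take $\gamma_k(s_a-s_b)$ as the log-odds that judge $k$ prefers $a$ to $b$ \citep{xu2026,qian2026}. Judges also react to display order, length and model family. In the paper introducing OSCAR, a model that includes these effects, \citet[Theorem 1]{liu2026} determine how leaving them out moves the jointly fitted scores and sensitivities, provided the effects are small, the loss is smooth and the information matrix is positive definite.

Their formula for the shift comes directly from the implicit function theorem. That argument, however, produces only a stationary point near the truth, whereas the theorem concerns the minimizer over an unbounded parameter space. The distinction matters. If the model is given one position intercept shared by all judges, a design with four comparisons can have positive definite information and two different perfect fits (Section~\ref{sec:retained}). Which property of the judge-aware model rules this out?

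The original proof answers by inverting the model \citep[Appendix A.4]{liu2026}. It groups records into comparison cells, writes the parameters as the solution of a linear system that depends on the predictors, and relates the rank of that system to the rank of the predictor Jacobian. This yields global identification and a continuous inverse. A coercivity bound in predictor space and a subsequence argument then confine all competitive parameters to a neighborhood of the truth.

We use a more direct property. Any two parameters are joined by a path along which each predictor remains between its initial and final values. Consequently, the expected Kullback--Leibler divergence $Q$ from the true means satisfies
\[
Q(\text{any point of the path})\leq Q(\text{start})+Q(\text{end}).
\]
If a distant parameter fitted as well as the true parameter $\xi^*$, the path to it would cross a fixed small sphere around $\xi^*$ with $Q\leq2Q(\xi^*)$. As the omitted effects shrink, $Q(\xi^*)$ tends to zero, while $Q$ stays bounded away from zero on the sphere. Hence there is no such parameter. Our contributions are:

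\begin{enumerate}
\item \textbf{Proof.} We obtain the full omitted-covariate theorem: existence, global uniqueness and the expansion with quadratic remainder. The inequality above replaces the linear system, the rank comparison, the continuity of the inverse, the coercivity bound and the subsequence argument. Appendices~\ref{app:path} and~\ref{app:main} contain the entire proof, which uses only calculus and dominated convergence.
\item \textbf{Scope.} Under the corresponding smoothness and information assumptions, the same proof applies when the fit retains judge-specific coefficients for integrable covariates. In these models, local identification also implies global identification. Both conclusions can fail when a coefficient is shared across judges.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Judge-aware ranking.} \citet{jin2020} study comparison models with annotator-specific accuracy and observe that the loss is convex in the scores and in the accuracies separately. \citet{xu2026} prove identification when every judge compares every pair, and develop asymptotics on a compact parameter set. \citet{qian2026} use a temperature-like parameter for each judge, and \citet{yu2026} add a low-rank disagreement term. Theorem~\ref{thm:main} below is due to \citet{liu2026}, and theirs is the only earlier proof we know. We keep their local derivative calculation. We also take from them the use of reciprocal sensitivities, which they introduce to make their inversion problem linear. Their results on fixed-score attenuation and cluster inference have separate proofs, which we do not revisit.

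\textbf{From local to global minima.} For a convex objective, a minimizer can be confined to a ball by following segments from the center through the boundary. We adapt this device from \citet[Lemma 2]{hjort1993}. That a linear-fractional map with positive denominator sends segments to segments is classical \citep[Section 2.3.3]{boyd2004}. In multiple-view geometry, the related quasiconvexity of individual residuals is exploited by \citet{ke2007}, and \citet{hartley2008} use the Hessian to certify that a local least-squares solution is global. Our observation is that the judge-aware predictor has this linear-fractional structure, and that the sphere argument survives the loss of convexity at the cost of a factor of two. The factor is harmless because the model fits exactly when nothing is omitted.

\section{Judge-Aware Ranking with Omitted Effects}
\label{sec:model}

\subsection{Model}

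We follow the notation of \citet{liu2026}. There are $M$ candidates and $K$ judges, both finite in number. A record $(a,b,k,z)$ lists the candidates shown first and second, the judge, and an almost surely finite vector of covariates that the fit ignores. The symbol $E$ denotes expectation under a fixed distribution of records. Not every triple $(a,b,k)$ needs to have positive probability.

Scores satisfy $\sum_i s_i=0$, and one reference judge has $\gamma_{\mathrm{ref}}=1$. We write $s=Cu$, where the columns of $C$ are an orthonormal basis of the vectors with zero sum, and $\gamma_k=e^{v_k}$ for $k\neq\mathrm{ref}$. The parameter $\xi=(u,v)$ ranges over all of $\mathbb R^{M+K-2}$. With $\sigma(y)=1/(1+e^{-y})$, the fitted predictor and the true mean outcome of a record are
\begin{equation}
\label{eq:model}
\eta(\xi)=\gamma_k(s_a-s_b),
\qquad
\mu_\varepsilon=\sigma\{\eta(\xi^*)+z^\top\varepsilon\}.
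\end{equation}
Here $\xi^*\in\mathbb R^{M+K-2}$ is the true parameter and $\varepsilon$ is the vector of omitted coefficients.

\subsection{Population loss and excess loss}
\label{sec:loss}

The population fit minimizes
\begin{equation}
\label{eq:loss}
\mathcal L(\xi,\varepsilon)=E\left[\log\{1+e^{\eta(\xi)}\}-\mu_\varepsilon\eta(\xi)\right].
\end{equation}
It is convenient to subtract the loss of a perfect prediction. For $y\in\mathbb R$ and $0<p<1$, put
\begin{equation}
\label{eq:excess}
\begin{aligned}
\ell(y,p)&=\log(1+e^y)-py+p\log p+(1-p)\log(1-p),\\
Q_\varepsilon(\xi)&=E\left[\ell\{\eta(\xi),\mu_\varepsilon\}\right].
\end{aligned}
\end{equation}
The function $\ell$ is the Kullback--Leibler divergence between Bernoulli distributions with means $p$ and $\sigma(y)$. Its derivative in $y$ is the increasing function $\sigma(y)-p$, and $\ell=0$ where this derivative vanishes. Thus $\ell$ is convex in $y$ and nonnegative, and $Q_0(\xi^*)=0$.

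The \emph{excess loss} $Q_\varepsilon$ differs from $\mathcal L(\cdot,\varepsilon)$ by a finite constant, so the two have the same minimizers and the same derivatives in $\xi$. Moreover, $Q_\varepsilon(\xi)$ is jointly continuous in $(\xi,\varepsilon)$ by dominated convergence, since $0\leq\ell(y,p)\leq\log2+|y|$ and $\eta(\xi)$ is uniformly bounded when $\xi$ lies in a bounded set.

\section{Why the Local Fit Is the Global Fit}
\label{sec:results}

\subsection{Harmonic interpolation of sensitivities}

Given parameters $\xi_0$ and $\xi_1$, define $\xi_t$ for $0\leq t\leq1$ by
\begin{equation}
\label{eq:path}
s_t=(1-t)s_0+ts_1,
\qquad
\frac1{\gamma_{t,k}}=\frac{1-t}{\gamma_{0,k}}+\frac{t}{\gamma_{1,k}},
\end{equation}
where $s_t$ and $\gamma_t$ are the score and sensitivity vectors of $\xi_t$. Along this path, each predictor is a weighted average of its endpoint values. The weights depend on the judge, so they cannot be taken outside the expectation to give convexity of $Q_\varepsilon$. Each weight is at most one, however, and this gives
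\begin{equation}
\label{eq:key}
Q_\varepsilon(\xi_t)\leq Q_\varepsilon(\xi_0)+Q_\varepsilon(\xi_1)
\end{equation}
for every design and every $\varepsilon$ (Lemma~\ref{lem:path}).

\subsection{Shifts in scores and sensitivities}

The first-order shift is expressed through
\[
w^*=\sigma'\{\eta(\xi^*)\},\qquad
r^*=\nabla_\xi\eta(\xi^*),\qquad
H^*=E[w^*r^*(r^*)^\top],\qquad
B^*=E[w^*r^*z^\top].
\]
We call $H^*$ the information matrix.

\medskip
\statementheading{Theorem}{thm:main}{ (Omitted-covariate theorem; \citealp{liu2026})} In the setting of Section~\ref{sec:model}, assume that $\nabla_\xi\mathcal L$ is of class $C^2$ in a neighborhood of $(\xi^*,0)$, that derivatives may be taken inside the expectation, and that $H^*$ is positive definite. Then, whenever $\lVert\varepsilon\rVert$ is small enough, $\mathcal L(\cdot,\varepsilon)$ attains its infimum over $\mathbb R^{M+K-2}$ at exactly one point $\xi^\dagger(\varepsilon)$, and
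\begin{equation}
\label{eq:shift}
\xi^\dagger(\varepsilon)=\xi^*+(H^*)^{-1}B^*\varepsilon+O(\lVert\varepsilon\rVert^2).
\end{equation}

All three assumptions are needed only near $(\xi^*,0)$. The rest of the parameter space is controlled by Equation~\eqref{eq:key} alone. Global identification, which is the first step of the original proof, becomes the special case $\varepsilon=0$ of the conclusion. The proof is in Appendix~\ref{app:main}.

\subsection{Retained bias terms and identification}
\label{sec:retained}

A fit may adjust for some covariates while omitting others. Let each record also carry a vector $x$ of retained covariates, and consider
\begin{equation}
\label{eq:retained}
\eta(\theta)=\gamma_k(s_a-s_b)+\beta_k^\top x.
\end{equation}
Each entry of each $\beta_k$ is either free or fixed at zero, and $\theta$ consists of $u$, $v$ and the free entries. OSCAR is the case in which $x$ holds a constant for position, a length contrast and a family contrast.

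\medskip
\statementheading{Proposition}{prop:retained}{ (Judge-specific bias terms)} For the predictor in Equation~\eqref{eq:retained}, the following hold.
\begin{enumerate}
\item[(i)] If $E\lVert x\rVert<\infty$, Theorem~\ref{thm:main} remains true with $\theta$ in place of $\xi$ in its definitions, assumptions and conclusion, the minimum being taken over all $\theta$.
\item[(ii)] The set of $\theta$ with $\eta(\theta)=\eta(\theta^*)$ almost surely is path connected. In particular, if $\theta^*$ is isolated in this set, it is the only member.
\end{enumerate}

Appendix~\ref{app:retained} gives the proof. The coefficients must be allowed to vary by judge. To see this, consider the predictor $\gamma_k(s_a-s_b)+\beta$ with one shared intercept. Take three candidates, two judges with judge 1 as the reference, and four equally likely triples $(a,b,k)$: $(1,3,1)$, $(2,3,1)$, $(1,3,2)$ and $(3,2,2)$. Let $d_1$ and $d_2$ be the score advantages of candidates 1 and 2 over candidate 3. These are linear coordinates for the centered scores, and the four predictors are
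\[
(d_1+\beta,\quad d_2+\beta,\quad \gamma_2d_1+\beta,\quad -\gamma_2d_2+\beta).
\]
Both $(d_1,d_2,\gamma_2,\beta)=(1,3,1,0)$ and $(0,2,2,1)$ give $(1,3,1,-3)$. At the first point, the Jacobian with respect to $(d_1,d_2,\log\gamma_2,\beta)$ satisfies
\[
\det\begin{pmatrix}1&0&0&1\\0&1&0&1\\1&0&1&1\\0&-1&-3&1\end{pmatrix}=2.
\]
With this point as the truth, the information matrix is positive definite, yet uniqueness fails already at $\varepsilon=0$. Any proof of Theorem~\ref{thm:main} must therefore use the form of the predictor as well as the local assumptions.

\section{Conclusion}

Harmonic interpolation of sensitivities joins any two good fits of the judge-aware model by a path of good fits. Under the assumptions of Theorem~\ref{thm:main}, and for small omitted effects, no such path can leave a small ball around the true parameter. The stationary point supplied by the implicit function theorem is therefore the unique global minimizer. This gives the theorem of \citet{liu2026} without inverting the model or bounding the loss at infinity.

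\clearpage\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection\arabic{equation}}
\titleformat{\section}{\large\bfseries}{Appendix \thesection}{0.7em}{}

\section{Proofs}

\subsection{The interpolation inequality}
\label{app:path}

We first verify the one global fact that the theorem needs.

\medskip
\lemmaheading{lem:path}{} Equation~\eqref{eq:path} defines a continuous path of parameters from $\xi_0$ to $\xi_1$, and $Q_\varepsilon(\xi_t)\leq Q_\varepsilon(\xi_0)+Q_\varepsilon(\xi_1)$ for all $t\in[0,1]$ and all $\varepsilon$.

\medskip
\emph{Proof.} The path is continuous, and it keeps the scores centered, the sensitivities positive and $\gamma_{\mathrm{ref}}=1$. For each record, the score difference $\eta(\xi_t)/\gamma_{t,k}$ is affine in $t$, so
\begin{equation}
\label{eq:average}
\eta(\xi_t)=\frac{(1-t)\gamma_{t,k}}{\gamma_{0,k}}\,\eta(\xi_0)+\frac{t\,\gamma_{t,k}}{\gamma_{1,k}}\,\eta(\xi_1).
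\end{equation}
The two weights are nonnegative and sum to one by Equation~\eqref{eq:path}. Since $\ell(\cdot,\mu_\varepsilon)$ is convex and nonnegative,
\[
\ell\{\eta(\xi_t),\mu_\varepsilon\}\leq\ell\{\eta(\xi_0),\mu_\varepsilon\}+\ell\{\eta(\xi_1),\mu_\varepsilon\}.
\]
Taking expectations finishes the proof. $\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We find the stationary point near $\xi^*$ and then exclude everything outside a small ball.

\medskip
\textbf{Step 1. The local solution.} The gradient is
\[
\nabla_\xi\mathcal L(\xi,\varepsilon)=E\left[\{\sigma(\eta(\xi))-\mu_\varepsilon\}\nabla_\xi\eta(\xi)\right].
\]
The factor in braces vanishes at $(\xi^*,0)$. At that point the gradient is therefore zero, and its derivatives in $\xi$ and $\varepsilon$ are $H^*$ and $-B^*$. By the implicit function theorem, $\xi^*$ has an open neighborhood $U$ in which, for all small $\varepsilon$, $Q_\varepsilon$ has exactly one stationary point $\varphi(\varepsilon)$. The map $\varphi$ is $C^2$, with value $\xi^*$ and derivative $(H^*)^{-1}B^*$ at zero, so it has the expansion in Equation~\eqref{eq:shift}.

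\medskip
\textbf{Step 2. Crossing a sphere.} Since $H^*$ is positive definite, $\xi^*$ is a strict local minimizer of $Q_0$, with $Q_0(\xi^*)=0$. Fix a closed ball $\mathcal B\subset U$ centered at $\xi^*$ such that $Q_0>0$ on $\partial\mathcal B$. The inequality
\begin{equation}
\label{eq:sphere}
\min_{\partial\mathcal B}Q_\varepsilon>2Q_\varepsilon(\xi^*)
\end{equation}
holds at $\varepsilon=0$. By joint continuity of $Q$ and compactness of $\partial\mathcal B$, it holds for all small $\varepsilon$.

Take any $\xi\notin\mathcal B$. The path from $\xi^*$ to $\xi$ meets $\partial\mathcal B$ at some point $\xi_t$, and Lemma~\ref{lem:path} and \eqref{eq:sphere} give
\[
Q_\varepsilon(\xi)\geq Q_\varepsilon(\xi_t)-Q_\varepsilon(\xi^*)>Q_\varepsilon(\xi^*).
\]
Hence the minimum of $Q_\varepsilon$ on the compact set $\mathcal B$ is a global minimum, and every global minimizer lies in $\mathcal B\subset U$. A global minimizer is stationary, so by Step 1 it equals $\varphi(\varepsilon)$. $\square$

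\subsection{Proof of Proposition~\ref{prop:retained}}
\label{app:retained}

We extend the path in Equation~\eqref{eq:path} to the bias coefficients by setting
\[
\frac{\beta_{t,k}}{\gamma_{t,k}}=(1-t)\frac{\beta_{0,k}}{\gamma_{0,k}}+t\,\frac{\beta_{1,k}}{\gamma_{1,k}}.
\]
The extended path is continuous, and entries fixed at zero stay at zero. The ratio $\eta(\theta_t)/\gamma_{t,k}$ is again affine in $t$, so \eqref{eq:average} and Lemma~\ref{lem:path} hold with $\theta$ in place of $\xi$.

For (i), on any bounded set of parameters, $|\eta(\theta)|$ is at most a constant multiple of the integrable variable $1+\lVert x\rVert$. The excess loss is therefore finite and jointly continuous, as in Section~\ref{sec:loss}, and Appendix~\ref{app:main} applies without change.

For (ii), if $\eta(\theta_0)=\eta(\theta_1)=\eta(\theta^*)$ almost surely, then \eqref{eq:average} gives $\eta(\theta_t)=\eta(\theta^*)$ almost surely for every $t$. The set is thus path connected, and a path-connected set with an isolated point contains no other point. $\square$

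\end{document}
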